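# How Much Unlabeled Data Can Guarantee: Sharp Rates for Margin-based Losses and a Safe Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a linear classifier is trained with a convex margin-based loss on $L$ objects picked at random from a larger, otherwise unlabeled, pool. We ask by how much the unlabeled objects can be guaranteed to lower the expected loss, whatever the labeling. For analytic losses of positive curvature and bounded weights, the answer has exact order $L^{-2+1/r}$ when the loss departs from a log-likelihood at order $r<\infty$. It is $O(L^{-2})$ for log-likelihoods. For the losses with finite $r$, and for the ordinary support vector machine, we construct a learner whose expected loss is never worse than the supervised one, for *any* pool, labeling and sample size. Asymptotically, the same learner obtains the entire improvement allowed by the semiparametric efficiency bound.

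## 1 Introduction

Unlabeled data can improve a classifier considerably (Rasmus et al., 2015), and they can also damage it (Cozman and Cohen, 2006). One would therefore like to know which classifiers have a semi-supervised version that can be used without risk, and how much such a version can gain. Krijthe and Loog (2018) gave a discouraging answer. If the surrogate loss is decreasing, every departure from the supervised solution is worse for some labeling of the unlabeled objects. This rules out safe versions of the support vector machine, of logistic regression and of the exponential loss classifier. They end by suggesting that a guarantee in expectation might fare better. We show that it does, and that it divides the losses along a different line.

### 1.1 Safety in Expectation

We keep the criterion of Krijthe and Loog, which is the regularized surrogate loss on all objects, and we continue to require a guarantee for every labeling. Our only change is to average over which objects had their label revealed. A learner that is safe in this sense has expected loss no larger than the supervised learner under every i.i.d. distribution, at the sample size at hand.

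This asks for much more than a smaller asymptotic variance. A method that estimates how useful the unlabeled data are normally pays for that estimate when they are useless. To be safe, it has to recover this cost on every labeling.

### 1.2 The Role of the Loss

The error rate allows no such guarantee: under uniformly random labels, all learners misclassify half of the unlabeled objects on average. For a surrogate loss $\phi$, the corresponding obstruction would be a prior on labelings under which the supervised classifier is the Bayes rule.

If $e^{-a\phi(t)}+e^{-a\phi(-t)}$ is constant for some $a>0$, then $\phi$ is a negative log-likelihood up to scale and shift, and such a prior nearly exists. Otherwise the natural prior has to concentrate on small weights, where this sum is almost constant, and a concentrated prior can be exploited by shrinkage. We prove that the balance between these two effects gives the exact order of the guaranteed improvement.

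### 1.3 Outline

Section 2 defines the guaranteed improvement. Section 3 bounds it from above for smooth losses (Theorem 1). Section 4 gives the matching lower bound (Theorem 2) and shows that the support vector machine, too, can be improved on all labelings at once (Theorem 3). It then uses this improvement to obtain a learner that is both exactly safe and asymptotically efficient (Theorem 4). Section 5 treats the standard losses and Section 6 discusses earlier work. The longer proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Empirical Risk Minimization on a Random Subset

A *pool* consists of $N=L+U$ objects $x_1,\dots,x_N\in\mathbb R^d$, with unknown labeling $y\in\{-1,+1\}^N$. We write $P_Af$ for the average of $f(x_i,y_i)$ over an index set $A$, and $Pf$ for the average over the pool. Fix $\lambda>0$ and $W=\{w:|w|\le B\}$, where $0<B\le\infty$. Let $w_A$ minimize
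$$F_A(w)=\frac1{|A|}\Big(\sum_{i\in A}\phi(y_ix_i^\top w)+\frac\lambda2|w|^2\Big)$$
over $W$. For the whole pool we write $F$ and $w_{\rm all}$. The gradient of the loss of one object is
$$g(w)=\psi x,\qquad \psi=y\,\phi'(yx^\top w),$$
with the right derivative taken at a kink.

Labels are revealed on a uniformly random set $S$ of size $L$, so the supervised classifier is $w_S$. A *learner* maps the pool, $S$ and the revealed labels to a point $w_{\rm semi}\in W$.

**Definition 1.** The *gain* of a learner and the *guaranteed improvement* on a pool are
$$\Delta(w_{\rm semi},y)=\mathbb E_S\big[F(w_S)-F(w_{\rm semi})\big],\qquad V=\max_{w_{\rm semi}}\min_y\Delta(w_{\rm semi},y).$$
A learner is *safe* if its gain is nonnegative for all pools and labelings.

The maximum is attained because, on a given pool, a learner has finitely many inputs and $F$ is coercive. Clearly $V\ge0$. We may use randomized learners, since by convexity averaging their output does not lower the gain.

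Because $w_S$ minimizes $F_S$, a gain $\Delta$ lowers the expected total loss on the unlabeled objects alone by at least $N\Delta$. It is thus also an improvement in unpenalized test loss.

### 2.2 Losses

For statements about the size of $V$, the features are drawn independently from a distribution $\mu$ with a bounded density on the unit ball, and $d\ge2$. Nothing is assumed about the labels. We consider two cases.

* **Smooth case.** The loss is real analytic on $\mathbb R$, with $\phi''>0$ and $\phi'(0)<0$. The radius $B$ is finite but arbitrary, and $N\ge2L$.
* **Piecewise linear case.** The loss is $\max(1-t,0)$ or $|1-t|$, and $B=\infty$. The support of $\mu$ contains the origin, and $N\ge L\log^2L$.

**Definition 2.** Let $Z_a(t)=e^{-a\phi(t)}+e^{-a\phi(-t)}$. The *likelihood order* $r$ of $\phi$ is the supremum of the integers $k$ for which some $a>0$ gives $Z_a(t)=Z_a(0)+O(|t|^k)$ as $t\to0$.

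In the smooth case, $Z_a''(0)=0$ exactly when $a=\phi''(0)/\phi'(0)^2$. We fix this $a$ and write $Z=Z_a$. As $Z$ is even and analytic, $r\in\{4,6,\dots,\infty\}$, and $r=\infty$ precisely when $Z$ is constant.

### 2.3 Sampling

"With high probability" refers to the pool and means with probability tending to one as $L\to\infty$. The positive constants $c,C$ may change from line to line. They do not depend on $L$, $N$, the pool or the labeling. We write $X=O_*(b)$ if $(\mathbb E|X|^p)^{1/p}\le C_pb$ for all $p<\infty$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963). In particular, Hoeffding's inequality applies to our subsets. If $A$ is a uniform $\ell$-subset of a population of size $M$ with empirical distribution $Q$, then
$$\mathbb E\big[((P_A-Q)f_1)^\top(P_A-Q)f_2\big]=\frac{M-\ell}{\ell(M-1)}\big(Q[f_1^\top f_2]-(Qf_1)^\top Qf_2\big).\tag{1}$$

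With high probability $P[xx^\top]\succeq cI$, and we assume this in the asymptotic arguments. In the smooth case it makes $F$ strongly convex on $W$, uniformly in $y$.

**Lemma 1.** *In the smooth case, let $f(w,x,y)$ have bounded $w$-derivatives of every order, and let $A$ be a uniform subset of a fixed size of at least $L/3$. Then*
$$\sup_{w\in W}|(P_A-P)f(w)|=O_*(L^{-1/2}),\qquad w_A-w_{\rm all}=O_*(L^{-1/2}).$$
*The Lipschitz constant of $w\mapsto(P_A-P)f(w)$ is also $O_*(L^{-1/2})$.*

*Proof.* At a fixed $w$, Hoeffding's inequality gives the first bound for $f$ and for each of its derivatives. The Sobolev inequality $\sup_W|u|\le C\sum_{|\alpha|\le d+1}\int_W|\partial^\alpha u|$ and Minkowski's inequality make it uniform. Applying this to $\partial_wf$ gives the last claim. Strong convexity and the two first-order optimality conditions give
$$c|w_A-w_{\rm all}|^2\le(\nabla F-\nabla F_A)(w_A)^\top(w_A-w_{\rm all}),$$
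and $\nabla F-\nabla F_A=-(P_A-P)g+O(1/L)$. ∎

## 3 Limits of Guaranteed Improvement

To bound $V$ from above, it is enough to find a prior on labelings under which no learner gains much. Throughout, let
$$\rho=L^{-1/(2r)},\qquad\nu=L^{-2}\rho^{-2}=L^{-2+1/r},$$
with $1/\infty=0$.

**Theorem 1.** *In the smooth case, $V\le CL^{-2+1/r}$ with high probability.*

*Proof.* Take a smooth density with finite Fisher information, supported in $|\theta|\le B/2$, and contract it by the factor $\rho$. The resulting density $\pi$ satisfies $\mathbb E|\nabla\log\pi|^2\le C\rho^{-2}$. Draw $\theta\sim\pi$, and then draw the labels independently with probabilities $e^{-a\phi(yx^\top\theta)}/Z(x^\top\theta)$. All expectations below include these draws.

Let $\Gamma=\mathbb E[\nabla F(w_S)\mid S,y_S]$. By strong convexity, a learner $w_S+v$ has average gain at most
$$\mathbb E[-\Gamma^\top v-c|v|^2]\le C\,\mathbb E|\Gamma|^2.$$

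The score of one label is $s=-ag(\theta)-\zeta$, where $\zeta=\nabla_\theta\log Z(x^\top\theta)$. Put $\eta=\rho^{r-1}$ if $r<\infty$ and $\eta=0$ otherwise, so that $|\zeta|\le C\eta$. Given $\theta$, the scores are bounded, independent and centered. Hence $\nabla F(\theta)=O_*(L^{-1/2}+\eta)$, and strong convexity and Lemma 1 give
$$w_S-\theta=O_*(L^{-1/2}+\eta).$$
It follows that $w_S$ is on the boundary of $W$ with probability smaller than any power of $1/L$. Thus $\nabla F_S(w_S)=O_*(1/L)$. Using Lemma 1 again,
$$\begin{aligned}\nabla F(w_S)&=-(P_S-P)g(\theta)+O_*(L^{-1}+\eta L^{-1/2})\\&=a^{-1}(P_S-P)s+O_*(L^{-1}+\eta L^{-1/2}).\end{aligned}$$

Given $S$ and $y_S$, the scores outside $S$ have mean zero. Integration by parts against the posterior shows that $\sum_{i\in S}s_i$ has the same conditional mean as $-\nabla\log\pi(\theta)$. Therefore
$$\mathbb E|\Gamma|^2\le C\big(L^{-2}\rho^{-2}+L^{-2}+\eta^2/L\big)\le C\nu.\qquad∎$$

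## 4 Possibilities for Guaranteed Improvement

### 4.1 Smooth Losses

Could some other choice of labelings be substantially worse for the learner? To show that it cannot, we construct a learner that gains $c\nu$ on each of them.

The first lemma describes the effect of a small step away from $w_S$. To respect the constraint, we multiply steps by $\Pi_w=I-ww^\top/B^2$, which removes their radial part on the boundary of $W$. Let
$$\xi=\Pi_{w_{\rm all}}(P_S-P)g(w_{\rm all}),$$
and note that $\mathbb E\xi=0$.

**Lemma 2.** *In the smooth case, let $u$ be any vector computed from the learner's data. The projection of $w_S+\Pi_{w_S}u$ onto $W$ has gain at least*
$$\mathbb E[u^\top\xi]-C\,\mathbb E|u|^2-CL^{-2}.$$
*Moreover, $\Pi_{w_{\rm all}}Pg(w_{\rm all})=O(1/N)$.*

*Proof.* For $w\in W$ and $|u|\le B/2$, expanding the square gives $|w+\Pi_wu|^2\le B^2+|u|^2$. So the projection moves the point by $O(|u|^2)$, and this is trivially true for larger $u$ as well. Thus $F$ changes by at most $u^\top\Pi_{w_S}\nabla F(w_S)+C|u|^2$.

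Optimality gives $\Pi_{w_A}\nabla F_A(w_A)=0$ for every $A$. For the whole pool this is the last claim. For $A=S$, together with Lemma 1, it gives $\Pi_{w_S}\nabla F(w_S)=-\xi+O_*(1/L)$. ∎

Next, put $t=x^\top w$ and $D(t)=\phi'(t)+\phi'(-t)$. Where $D(t)\ne0$, the *responsibility* $q(t)=\phi'(-t)/D(t)$ of Krijthe and Loog is the weight on the positive label that makes $\psi$ average to zero. Any function $f$ of the label can be written as
$$f(y)=\big[qf(+1)+(1-q)f(-1)\big]+\frac{f(+1)-f(-1)}{D}\,\psi.$$
This identity does not require $q\in[0,1]$. In particular,
$$\psi^2=\sigma(t)+\tilde\sigma(t)\psi,\qquad\phi''(yt)=h(t)+\tilde h(t)\psi,\tag{2}$$
where
$$\sigma(t)=\phi'(t)\phi'(-t),\qquad h(t)=q(t)\phi''(t)+(1-q(t))\phi''(-t).$$
For a log-likelihood, the information identity says that $h=a\sigma$. For other losses there is a test function that tells the two sides apart. Define
$$\mathcal O=\{(w,x)\in W\times\mathbb R^d:\ \Pi_wx\neq0,\ D(x^\top w)\ne0,\ h(x^\top w)\ne0\}.$$

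**Lemma 3.** *In the smooth case with $r<\infty$, there is a smooth $\mathbb R^d$-valued function $\kappa(w,x)$, with compact support in $\mathcal O$, such that for all $w\in W$*
$$\int h(x^\top w)\,\kappa x^\top\,d\mu=0,\qquad\int\sigma(x^\top w)\,\kappa^\top\Pi_wx\,d\mu\ge c|w|^{r-2}.$$

The proof is in the supplementary material. Our learner will be a sum of three corrections. The first gains when the labels disagree with the responsibilities. The second gains when they agree and the weights are not small. The third gains when the weights are small.

**Theorem 2.** *In the smooth case with $r<\infty$, $V\ge cL^{-2+1/r}$ with high probability.*

*Proof.* Let $\delta=L^{-1/2}\log L$. The argument of Lemma 1 also applies to i.i.d. sampling. So, with high probability, both integrals in Lemma 3 are within $\delta$ of their pool averages, uniformly in $w$. Fix such a pool and any labeling. Write $w=w_{\rm all}$, and evaluate functions at $w$ unless stated otherwise.

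Let $b_1,b_2,\dots$ be the finite list of entries of
$$\kappa,\qquad\partial_w\kappa+\tilde h\,\kappa x^\top,\qquad\tilde\sigma\,\kappa^\top\Pi_wx,$$
and put $m_j=P[\psi b_j]$. Since $\partial_w\psi=\phi''(yt)x^\top$, Equation (2) and Lemma 3 give
$$\begin{gathered}|P[\psi\kappa]|\le|m|,\qquad|\partial_wP[\psi\kappa]|\le|m|+\delta,\\P[\psi^2\kappa^\top\Pi_wx]\ge c|w|^{r-2}-|m|-\delta.\end{gathered}\tag{3}$$

*First correction.* The functions $k_j=b_j\Pi_wx/|\Pi_wx|^2$ are smooth in $(w,x)$, because $b_j$ has compact support in $\mathcal O$. They satisfy $P[k_j^\top\Pi_wg]=m_j$. Split $S$ at random into $A$ and $A'$, with $|A|=\lfloor L/2\rfloor$. Let $Q$ be the empirical distribution of the pool without $A$, and set
$$u_1=\sum_jP_A[\psi b_j](w_A)\;(P_{A'}-Q)k_j(w_A).$$
The learner can compute this, as the $k_j$ involve no labels.

Given $A$, the vector $u_1$ is centered, and $\xi$ equals $(|A'|/L)\,\Pi_w(P_{A'}-Q)g$ plus a constant. Also, $Q-P=-\frac{|A|}{N-|A|}(P_A-P)$. Equation (1), Lemma 1 and the last claim of Lemma 2 now yield
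$$\mathbb E[u_1^\top\xi\mid A]=\frac{U}{L(N-|A|-1)}\sum_j\big(m_j+O_*(L^{-1/2})\big)\big(m_j+O_*(L^{-1/2})\big).$$
The prefactor lies between $1/(2L)$ and $1/L$. Hence
$$\mathbb E[u_1^\top\xi]\ge\frac{|m|^2}{4L}-\frac C{L^2},\qquad\mathbb E|u_1|^2\le C\Big(\frac{|m|^2}L+\frac1{L^2}\Big).\tag{4}$$

*Second correction.* Set $u_2=L^{-1/2}P_S[\psi\kappa](w_S)$. By Lemma 1 and Taylor's theorem,
$$L^{1/2}u_2=P[\psi\kappa]+(P_S-P)[\psi\kappa]+\partial_wP[\psi\kappa]\,(w_S-w)+O_*(1/L).$$
The first term is uncorrelated with $\xi$. Applying (1) to the second term and using (3),
$$\begin{gathered}\mathbb E[u_2^\top\xi]\ge L^{-3/2}\big(c|w|^{r-2}-C|m|-C\delta\big),\\\mathbb E|u_2|^2\le C\Big(\frac{|m|^2}L+\frac1{L^2}\Big).\end{gathered}\tag{5}$$

*Third correction.* Set $u_3=-L\nu\,w_S$. Lemma 1 always gives $|\mathbb E[w_S^\top\xi]|\le C/L$.

Suppose that $|w|$ is below a small constant. Then $w_S$ is interior, except with probability smaller than any power of $1/L$. Taylor's theorem gives
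$$w_S-w=-\nabla^2F(w)^{-1}(P_S-P)g+O_*(1/L).$$
In this range $|\psi|\ge c$ and $Pg=O(1/N)$, so (1) gives $\mathbb E|(P_S-P)g|^2\ge c/L$. Since $\Pi_w$ is close to $I$, we obtain $-\mathbb E[w_S^\top\xi]\ge c/L$ for large $L$.

Write $s=|w|/\rho$. Combining the two ranges of $|w|$, and using $L\nu^2\le L^{-2}$,
$$\mathbb E[u_3^\top\xi]\ge\nu(c-C\rho^2s^2),\qquad\mathbb E|u_3|^2\le C(\nu s^2+L^{-2}).\tag{6}$$

*Combination.* Apply Lemma 2 to $u=\epsilon_1u_1+\epsilon_2u_2+\epsilon_3u_3$, with $\epsilon_i\in(0,1)$. Because $L^{-3/2}|w|^{r-2}=\nu s^{r-2}$, Equations (4)–(6) give
$$\begin{aligned}\Delta\ge{}&\Big(\frac{\epsilon_1}4-C\epsilon_1^2-C\epsilon_2^2\Big)\frac{|m|^2}L-C\frac{|m|}{L^{3/2}}-C\frac{\log L}{L^2}\\&+\nu\Big[c\epsilon_2s^{r-2}+c\epsilon_3-C(\epsilon_3\rho^2+\epsilon_3^2)s^2\Big].\end{aligned}$$
Choose $\epsilon_1$, and then $\epsilon_2$, so that the first coefficient is at least $\epsilon_1/8$. Completing the square, the first line is at least $-C L^{-2}\log L$, which is $o(\nu)$.

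Now choose $\epsilon_3$ so that $C(\epsilon_3\rho^2+\epsilon_3^2)\le\frac c2\min(\epsilon_2,\epsilon_3)$ for large $L$. Since $s^2\le1+s^{r-2}$, the square bracket is at least $c\epsilon_3/2$. None of these choices depends on the labeling. ∎

**Remark 1.** This construction uses $\mu$ to choose $\kappa$. The maximin learner of Definition 1 guarantees at least as much and uses only the pool.

### 4.2 The Support Vector Machine

For the hinge loss, an adversarial labeling can leave the loss flat around its minimum, and the expansions above fail. An exact leave-one-out identity takes their place.

**Theorem 3.** *In the piecewise linear case, $L^2V\to\infty$ in probability. In particular, with high probability there is a learner with strictly smaller expected loss than the support vector machine on every labeling of the pool.*

### 4.3 Safety and Efficiency Together

The improvement $V$ concerns the least favorable labeling, and it is small. It is nevertheless large enough to pay for the rare failures of a bolder learner, which improves the leading $1/L$ term of the excess loss.

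**Theorem 4.** *In the smooth case with $r<\infty$, and in the piecewise linear case, there is a learner, defined without reference to any distribution, with the following properties.*

*(i) For all $1\le L<N$, all pools and all labelings, $\Delta(w_{\rm semi},y)\ge V/L\ge0$.*

*(ii) Let the pairs $(x_i,y_i)$ be i.i.d. from a distribution $P^*$ whose marginal $\mu$ is as in Section 2.2, and let $N\ge L\log^2L$. Suppose that the risk $P^*\phi(yx^\top w)$ has a minimizer $w^*$ in the interior of $W$, is twice continuously differentiable near $w^*$, and has a positive definite Hessian $H$ there. With $\bar g(x)=\mathbb E[g(w^*)\mid x]$,*
$$\liminf_{L\to\infty}\;L\,\mathbb E\big[F(w_S)-F(w_{\rm semi})\big]\ \ge\ \tfrac12\,\mathbb E\big[\bar g^\top H^{-1}\bar g\big].\tag{7}$$

Theorems 3 and 4 are proved in the supplementary material.

To interpret (7), recall that the efficient influence function is $-H^{-1}g$ without unlabeled data and $-H^{-1}(g-\bar g)$ when $\mu$ is known (Xu et al., 2025, Theorem 3.1). The corresponding asymptotic excess risks, multiplied by $L$, are
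$$\tfrac12\mathbb E[g^\top H^{-1}g]\qquad\text{and}\qquad\tfrac12\mathbb E[(g-\bar g)^\top H^{-1}(g-\bar g)].$$
The right side of (7) is their difference. The safe learner thus gains the whole gap between the supervised and the semi-supervised efficiency bound.

## 5 Examples

Table 1 covers the five losses examined by Krijthe and Loog, along with a family showing that every even order $r\ge4$ occurs.

**Table 1.** Margin-based losses and their guaranteed improvement.

| Name | $\phi(t)$ | Decreasing | $r$ | $V$ |
|---|---|---|---|---|
| Logistic | $\log(1+e^{-t})$ | yes | $\infty$ | $O(L^{-2})$ |
| Exponential | $e^{-t}$ | yes | $4$ | $\Theta(L^{-7/4})$ |
| Quadratic | $(1-t)^2$ | no | $4$ | $\Theta(L^{-7/4})$ |
| Perturbed logistic | $\log(1+e^{-t})+\epsilon t^k$, with $\epsilon>0$ and even $k\ge4$ | no | $k$ | $\Theta(L^{-2+1/k})$ |
| Hinge | $\max(1-t,0)$ | yes | $2$ | $L^2V\to\infty$ |
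| Absolute | $\lvert1-t\rvert$ | no | $2$ | $L^2V\to\infty$ |

The proof of Lemma 3 shows that $r-2$ is the order at which $\sigma-h/a$ vanishes at zero. This function is $1-1/\cosh t$ for the exponential loss and $-4t^2$ for the quadratic loss. These two losses lie on opposite sides of the pessimistic dichotomy, yet they have the same rate. For the perturbed logistic loss, $Z(t)=e^{-\epsilon t^k}$.

For the hinge loss, $\bar g=0$ requires the labels to be fair coin flips inside the margin and noiseless outside it. For every other distribution covered by Theorem 4, the safe support vector machine improves the leading term of the excess loss.

## 6 Discussion

Krijthe and Loog (2018) found that safety on each individual split is governed by the monotonicity of the loss, and that a probabilistic interpretation does not matter. In expectation the roles are exchanged. Among smooth losses, $L^2V$ stays bounded exactly for the log-likelihoods. This can be read as a quantitative version of the argument of Seeger (2001), that unlabeled data carry no information about a conditional model whose parameters are a priori independent of the marginal.

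Sokolovska et al. (2008), Kawakita and Kanamori (2013), Angelopoulos et al. (2023) and Xu et al. (2025) construct estimators whose asymptotic variance is no larger than the supervised one. The last of these attain the efficiency bound in great generality. The constant in (7), and the control variates that produce it, come from this literature. Its guarantees concern a fixed distribution and a growing sample. They can fail at finite sample sizes, as Mani et al. (2025) prove for prediction-powered mean estimation. Schmutz et al. (2023) and Hirose et al. (2026) reduce the variance of the estimated risk and derive generalization bounds, which does not by itself order the expected losses of the fitted classifiers. What Theorem 4 adds is such an ordering, for all labelings and sample sizes and with the same number of labels.

The safe support vector machine of Li and Zhou (2015) assumes that the true labeling is among a set of low-density separators. Our guarantee needs no such assumption, but it concerns the hinge loss where theirs concerns accuracy. Since (7) improves the constant in front of $1/L$, it is compatible with the worst-case limits studied by Ben-David et al. (2008).

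Several of our tools are borrowed. The maximin comparison with the supervised solution is due to Loog (2016). Brown (1990) showed that averaging over a random design can make a conditionally admissible estimator inadmissible. Ghosh and Sinha (1981) and Hartigan (1998) study second-order improvements of maximum likelihood within parametric models. Theorem 1 uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Our second correction resembles the specification statistic of Hausman (1978). The leave-one-out property of support vectors is classical (Vapnik, 1998), and restricting a worst case to a confidence set follows Berger and Boos (1994).

Our criterion is transductive. The rate statements assume a fixed dimension and a feature density, which excludes a constant feature, and for smooth losses they assume bounded weights. The learner of Theorem 4 solves convex programs of exponential size, so that theorem is an existence result. We have not determined the exact order of $V$ for the hinge loss, the absolute loss or the log-likelihoods.

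## 7 Conclusion

When the labeled objects are chosen at random, a decreasing loss need not prevent safe semi-supervised learning. For smooth losses that are not log-likelihoods, the improvement that can be guaranteed has exact order $L^{-2+1/r}$. For these losses and for the support vector machine, safety at every sample size can be had together with full asymptotic efficiency.

## Supplementary Material

### Proof: Lemma 3

Near zero, put
$$\beta(t)=\log\frac{\phi'(t)}{\phi'(-t)}-a\big(\phi(t)-\phi(-t)\big).$$
Differentiation gives
$$Z'(t)=a\phi'(-t)e^{-a\phi(-t)}\big(1-e^{\beta(t)}\big),\qquad\beta'=D\,(h/\sigma-a).$$
So $\beta$ vanishes to order exactly $r-1$, and for some $\gamma\ne0$,
$$\sigma(t)-h(t)/a=\gamma t^{r-2}+O(t^r).\tag{8}$$

Both conditions of the lemma are preserved under convex combinations with weights depending on $w$. By a finite partition of unity, it is enough to construct $\kappa$ for $w$ near a given $w_0\in W$.

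The analytic functions $D$ and $Dh$ are nonzero at zero, so their zeros are isolated. The kernel of $\Pi_{w_0}$ has dimension at most $1<d$. Hence $(w_0,x)\in\mathcal O$ for $\mu$-almost every $x$. Pick such an $x$ in the support of $\mu$. Let $\omega$ be smooth, positive on a small open ball around it, and zero elsewhere. For $w$ near $w_0$, the set $\{w\}\times\operatorname{supp}\omega$ lies in $\mathcal O$, and $h$ has a constant sign on it.

Given an $\mathbb R^d$-valued function $p$ that is smooth near $\operatorname{supp}\omega$, let $p_w=p-M_wx$, where the matrix $M_w$ solves
$$\int\omega\,h(x^\top w)\,p_wx^\top d\mu=0.$$
The matrix $\int\omega h\,xx^\top d\mu$ is definite, so $M_w$ exists and is smooth in $w$. Thus $\kappa=\omega p_w$ meets the first condition. It remains to choose $p$ so that
$$J(w)=\int\omega\sigma\,p_w^\top\Pi_wx\,d\mu\ge c|w|^{r-2}.$$

*The case $w_0\ne0$.* Take $p=\operatorname{sign}(h)\,(\sigma/h)(x^\top w_0)\,\Pi_{w_0}x$. The definition of $M_{w_0}$ gives
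$$J(w_0)=\int\omega|h|\,|p_{w_0}|^2d\mu.$$
If this were zero, the analytic function $p$ would be linear on a set of positive Lebesgue measure, and hence on the ball. Restricting to a ray with $x^\top w_0\neq0$ would make $\sigma/h$ constant on an interval. As a ratio of analytic functions it would then be constant near zero, contradicting (8). So $J\ge c$ near $w_0$, which suffices.

*The case $w_0=0$.* The measure $\omega\,d\mu$ defines an inner product on polynomials of degree at most $r-1$. There is therefore such a polynomial $p_1$ with $\int\omega p_1x\,d\mu=0$ and
$$\int\omega\,p_1\,x^{(1)}f\,d\mu=\frac{(\partial_1^2+\dots+\partial_d^2)^{(r-2)/2}f}{\gamma\,(r-2)!}$$
for every homogeneous polynomial $f$ of degree $r-2$. Here $x^{(1)}$ is the first coordinate of $x$. The two requirements concern different degrees, so they are compatible.

Take $p=(p_1,0,\dots,0)^\top$, for which $M_0=0$. By the first condition we may replace $\sigma$ by $\sigma-h/a$ in $J$. Equation (8) then gives $J(w)=|w|^{r-2}+O(|w|^{r-1})$. ∎

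### Two Empirical Process Bounds

Let $\mathcal C$ consist of the sets of pairs $(x,y)$ in which $y$ has a given value and $x$ lies in an intersection of at most three open or closed halfspaces. Define
$$\operatorname{dist}(Q,Q')=\sup_{E\in\mathcal C}\Big|\sqrt{Q(E)}-\sqrt{Q'(E)}\Big|.$$
Convergence in this distance implies weak convergence. Let $Q_n$ be the empirical distribution of $n$ independent draws from any $Q$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give
$$\Pr\big(\operatorname{dist}(Q_n,Q)>\epsilon\big)\le Cn^Ce^{-n\epsilon^2/4}.\tag{9}$$
For a VC-subgraph class with envelope $G$,
$$\mathbb E\sup_f|(Q_n-Q)f|^2\le C\,Q[G^2]/n,\tag{10}$$
where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By Hoeffding's comparison, (10) also holds without replacement.

### Proof: Theorem 3

Write $z=yx$. Almost surely, for every labeling and every $w$, at most $d$ objects have $z^\top w=1$. By (9), with high probability the empirical distribution of the features is within distance $C\sqrt{\log N/N}$ of $\mu$. It suffices to rule out a sequence of pools with these two properties along which $L^2V\le K<\infty$.

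The gain is concave in the learner, and its average is linear in a prior on labelings. By the minimax theorem (Sion, 1958), each pool in such a sequence has a prior under which every learner has average gain at most $K/L^2$. Expectations below include this prior.

*Step 1: a leave-one-out inequality.* Optimality of $w_A$, and comparison with $w=0$, give
$$\Big|\lambda w_A+\sum_{i\in A}g_i(w_A)\Big|\le C,\qquad P_A\phi(z^\top w_A)\le1,\qquad|w_A|\le C\sqrt{|A|}.\tag{11}$$

Suppose $j\in T$ and $z_j^\top w_T\ne1$. Then $-g_j(w_T)$ is a subgradient at $w_T$ of the unnormalized objective on $T\setminus j$. So
$$g_j(w_T)^\top(w_{T\setminus j}-w_T)\ge\lambda|w_{T\setminus j}-w_T|^2.$$
Removing $j$ therefore either leaves the solution unchanged or moves the margin of $j$ away from the kink. It follows that
$$g_j(w_{T\setminus j})=g_j(w_T)\quad\text{for all but at most }d\text{ indices }j\in T.\tag{12}$$

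For $|v|\le1/2$, the loss of an object is affine between $w$ and $w+v$ unless $\big||x^\top w|-1\big|\le|v|$. Within the unit ball, this set is empty if $|w|<1/2$. Otherwise it lies in two slabs of width at most $4|v|$. Its share of the pool is thus at most $C(|v|+\log N/N)$, and $\log N/N=o(1/L)$. With (11), this gives
$$F(w_S+v)-F(w_S)\le\frac1N\sum_{j\notin S}v^\top g_j(w_S)+C|v|^2+o(1/L)|v|.$$

Let $f$ be a bounded vector function and $\Phi$ a polynomial map into $\mathbb R^d$, with Jacobian $\Phi'$. Take
$$v=\frac{N(L+1)}{UL^2}\,\Phi(P_Sf).$$
If $j$ is uniform outside $S$, then $T=S\cup\{j\}$ is a uniform $(L+1)$-set and $j$ is uniform in $T$. Hence
$$K\ge-\mathbb E\sum_{j\in T}\Phi(P_{T\setminus j}f)^\top g_j(w_{T\setminus j})-C\,\mathbb E|\Phi(P_Tf)|^2-o(1).$$
Expand $\Phi$ using $P_{T\setminus j}f=P_Tf-(f_j-P_Tf)/L$, and apply (11) and (12). With $\Phi$ and $\Phi'$ evaluated at $P_Tf$, we find
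$$K\ge\mathbb E\Big[\Phi^\top(\lambda w_T+e_T)+P_T\big[g(w_T)^\top\Phi'f\big]-C|\Phi|^2\Big]-o(1),\tag{13}$$
where $|e_T|\le C$.

*Step 2: passing to a limit.* Take $f=z$ and let $\Phi$ be the identity. Then (13) gives $\mathbb EP_T[z^\top w_T]\le C$. Since $|t|\le t+2\phi(t)$, also $\mathbb EP_T|x^\top w_T|\le C$.

Outside an event of exponentially small probability, $P_T[xx^\top]\succeq cI$, and then $P_T|x^\top w_T|\ge c|w_T|$. Using (11) on the exceptional event, we get $\mathbb E|w_T|\le C$.

Along a subsequence, $(P_T,w_T)$ therefore converges in distribution to a random pair $(Q,w)$, with the weak topology on measures. Almost surely, $Q$ has feature marginal $\mu$. Passing to the limit in $F_T(w_T)\le F_T(w')$ shows that $w$ minimizes the unpenalized risk under $Q$.

Let $f$ be continuous outside a $\mu$-null set. Because $\mu$ has a density, the middle term of (13) converges. Suppose that
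$$\Phi(Qf)=0\text{ almost surely}\quad\text{and}\quad\mathbb E\big[|\Phi(P_Tf)|\,|w_T|\big]\to0.\tag{14}$$
Applying (13) to all real multiples of $\Phi$ then forces
$$\mathbb E\,Q\big[g(w)^\top\Phi'(Qf)f\big]=0.\tag{15}$$

*Step 3: the labels in the limit.* Let $k(x)$ be continuous and $\mathbb R^d$-valued. Let $\Psi(Q)$ be a polynomial in the integrals of finitely many continuous functions. The choice $\Phi=\Psi(Q)(Qk-\mu k)$ satisfies (14), by Hoeffding's inequality, (11) and $\mathbb E|w_T|\le C$. So
$$\mathbb E\big[\Psi(Q)\,Q[k^\top g(w)]\big]=0.$$
By the Stone–Weierstrass theorem, $Q[k^\top g(w)]$ has conditional mean zero given $Q$.

This quantity is in fact determined by $Q$. Between two minimizers the risk is constant, so the loss of $Q$-almost every object is affine along the segment. The kinks at the two endpoints have probability zero, so both minimizers give the same $g$ almost everywhere.

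Thus $Q[k^\top g(w)]=0$ almost surely. Taking a countable dense set of functions $k$, we conclude that almost surely
$$\mathbb E_Q[g(w)\mid x]=0\quad\text{for }\mu\text{-almost every }x.\tag{16}$$

*Step 4: contradiction for the hinge loss.* By (16), the labels under $Q$ are fair where $|x^\top w|<1$, and they equal $\operatorname{sign}(x^\top w)$ where $|x^\top w|>1$.

Fix $\epsilon>0$. Since $\mu$ has a density and its support contains the origin, there are linearly independent support points $a_1,\dots,a_d$ of norm at most $\epsilon/2$. Put
$$2c_0=\min_{|u|=1}\max_i|u^\top a_i|>0.$$
Let $E_0,E_1,\dots,E_d$ be the open balls of radius $c_0$ around $0,a_1,\dots,a_d$. Define
$$\Psi(Q)=\prod_{i=1}^dQ(E_i\times\{+1\})\,Q(E_i\times\{-1\}),\qquad\Phi=\Psi(Q)\,Q[z1_{E_0}].$$

For every nonzero $w'$, there is an $i\ge1$ such that, on $E_i$, the score $x^\top w'$ has constant sign and $|x^\top w'|>c_0|w'|$. This has two consequences.

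First, $\Psi(Q)>0$ implies $c_0|w|<1$. The labels on $E_0$ are then fair, so $\Phi=0$ in the limit. Second, $P_T\phi(z^\top w_T)\le1$ implies $\Psi(P_T)|w_T|\le1/c_0$. Since $w_T$ is tight, bounded convergence now gives (14).

In (15), the terms that differentiate $\Psi$ are bounded in total by $2d\,\Psi(Q)\,|Q[z1_{E_0}]|=0$. What remains is
$$-\mathbb E\,\Psi(Q)\int_{E_0}|x|^2d\mu=0.$$
So $\Psi(Q)=0$ almost surely. But if $|w|<1/\epsilon$, all the $E_i$ have fair labels and $\Psi(Q)>0$. Hence $|w|\ge1/\epsilon$ almost surely, for every $\epsilon>0$. This is impossible.

*Step 5: contradiction for the absolute loss.* Where $|x^\top w|>1$, both labels give the same nonzero gradient. So (16) forces $|x^\top w|<1$ and fair labels almost everywhere, and thus $Qz=0$.

Also $P_T|x^\top w_T|\le2$, so $|w_T|\le C$ outside the exceptional event of Step 2. The choice $\Phi=Qz$ therefore satisfies (14). Equation (15) then reads $-\int|x|^2d\mu=0$, which is false. ∎

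### Proof: Theorem 4

*Step 1: a bolder learner.* Let $n=\lceil L^{3/4}\rceil$ and $\epsilon=L^{-1/3}$. We can generate $S$ by drawing a *pilot* of $n$ indices with replacement, and completing their set $A$ with a uniform subset $A'$ of the remaining objects. The law of the pilot given $S$ does not involve the labels, so a learner can simulate it.

Let $\hat P$ be the empirical distribution of the pilot. Let $\mathcal Y$ contain the labelings that agree with the observed labels on $A$ and whose pool distribution is within distance $\epsilon$ of $\hat P$.

Given the pilot, define $w^1$ as a rule that maximizes the smallest conditional gain over $\mathcal Y$, among rules that stay within Euclidean distance one of $w_S$. If $\mathcal Y$ is empty, use $w_S$. The maximin value is nonnegative, as $w_S$ is a candidate.

By (9), any fixed true labeling lies outside $\mathcal Y$ with probability at most $\delta_L=CL^C\exp(-L^{1/12}/4)$. So, for pools in the unit ball,
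$$\min_y\Delta(w^1,y)\ge-C\delta_L.\tag{17}$$

*Step 2: making it safe.* Let $w^0$ attain $V$, and let $\Lambda=\max\{0,-\min_y\Delta(w^1,y)\}$. Both $V$ and $\Lambda$ are functions of the pool. Set
$$w_{\rm semi}=(1-\alpha)w^1+\alpha w^0,\qquad\alpha=\frac{\Lambda+V/L}{\Lambda+V},$$
with $\alpha=0$ if the denominator vanishes. By convexity,
$$\Delta(w_{\rm semi},y)\ge(1-\alpha)\Delta(w^1,y)+\alpha V\ge V/L.\tag{18}$$
This proves (i). By Theorems 2 and 3, $V\ge L^{-2}$ with high probability, and then (17) gives $\alpha=o(1)$.

*Step 3: the conditional maximin value.* With probability tending to one, the following three events occur:

* the labeled pool is within distance $\epsilon$ of $P^*$;
* its labeling belongs to $\mathcal Y$;
* the number of repeated pilot indices satisfies $n-|A|\le\sqrt L/\log L$.

The first two follow from (9), and the third from $\mathbb E(n-|A|)\le n^2/N$. Condition on such a pool and pilot. Let $P$ now be the pool distribution of an arbitrary labeling in $\mathcal Y$, so that $\operatorname{dist}(P,P^*)\le3\epsilon$. All estimates below are uniform over these choices.

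Let $Q$ be the empirical distribution of the pool without $A$. Both $P$ and $Q$ converge weakly to $P^*$. So $F_S$ converges pointwise in probability to the population risk, and by convexity $w_S\to w^*$ in probability.

Fix a continuous $\mathbb R^d$-valued function $k(x)$ and a small $\delta>0$. Put $v=(P_{A'}-Q)k=O_*(L^{-1/2})$. Consider the rule that returns $w_S+v$ on the event
$$\mathcal E=\{|w_S-w^*|\le\delta,\ |v|\le\delta\}$$
and $w_S$ otherwise. It is a candidate in Step 1, and $\Pr(\mathcal E)\to1$. On $\mathcal E$, optimality gives $P_Sg(w_S)=O(1/L)$. Hence
$$F(w_S)-F(w_S+v)=v^\top(P_S-P)g(w_S)-PR+O(|v|/L),\tag{19}$$
where $R=\phi(z^\top(w_S+v))-\phi(z^\top w_S)-v^\top g(w_S)$. Below, $e(\delta)$ denotes quantities that tend to zero with $\delta$.

*The linear term.* We have
$$P_S-P=\frac{|A'|}L(P_{A'}-Q)+\frac{|A|}L\Big(1-\frac{|A'|}{N-|A|}\Big)(P_A-P).$$
For each label, a coordinate of $g(w)$ is a product of two bounded monotone functions of linear forms. It is thus a signed mixture, of bounded mass, of indicators from $\mathcal C$. Uniformly in $w$, this gives
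$$|A|\,|(P_A-P)g(w)|\le C(n\epsilon+n-|A|)=o(\sqrt L),$$
so the pilot part is negligible.

Each coordinate of $\{g(w)-g(w^*):|w-w^*|\le\delta\}$ is a VC-subgraph class with envelope $C\delta+C1\{|z^\top w^*-1|\le\delta\}$. By (10), replacing $w_S$ by $w^*$ in the remaining part changes its expectation by at most $(e(\delta)+o(1))/L$. Dropping the indicator of $\mathcal E$ costs $o(1/L)$, by Hölder's inequality. Since $P^*g(w^*)=0$ and $N/L\to\infty$, Equation (1) yields
$$L\,\mathbb E\big[1_{\mathcal E}\,v^\top(P_S-P)g(w_S)\big]\ge\mu[k^\top\bar g]-e(\delta)-o(1).\tag{20}$$

*The remainder.* In the smooth case, the Hessians under $P$ converge uniformly to those under $P^*$. So, on $\mathcal E$,
$$PR\le\tfrac12v^\top Hv+(e(\delta)+o(1))|v|^2.$$

For the hinge loss, writing $w=w_S$,
$$\begin{aligned}R=\int_0^1\!\!\int_0^{|v|}\Big(&1\{z^\top w<1\le z^\top(w+sv),\ z^\top v>u\}\\&+1\{z^\top(w+sv)<1\le z^\top w,\ -z^\top v>u\}\Big)\,du\,ds.\end{aligned}$$
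For the absolute loss, $R$ is twice this. Every $E\in\mathcal C$ satisfies $P(E)\le(1+\delta)P^*(E)+C_\delta\epsilon^2$. Moreover, $P^*R$ is the Taylor remainder of the population risk. Hence, on $\mathcal E$,
$$PR\le\tfrac12v^\top Hv+e(\delta)|v|^2+C_\delta L^{-2/3}|v|.$$
The last term has expectation $O(L^{-7/6})$. In both cases, (1) now gives
$$L\,\mathbb E[1_{\mathcal E}PR]\le\tfrac12\mu[k^\top Hk]+e(\delta)+o(1).\tag{21}$$

Combine (19)–(21) and let $\delta\to0$. The conditional maximin value, multiplied by $L$, is then at least
$$\mu[k^\top\bar g]-\tfrac12\mu[k^\top Hk]-o(1).$$

*Step 4: averaging.* The pilots excluded in Step 3 contribute at least $-C\delta_L$ to the gain of $w^1$. On the excluded labeled pools, the gain of $w_{\rm semi}$ is nonnegative by (i). Using (18) and $\alpha=o(1)$, we obtain
$$\liminf_{L\to\infty}L\,\mathbb E\,\Delta(w_{\rm semi},y)\ge\mu[k^\top\bar g]-\tfrac12\mu[k^\top Hk].$$
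The learner does not depend on $k$. Letting $k\to H^{-1}\bar g$ in $L^2(\mu)$ proves (7). ∎
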